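# Critical Points of Functional Adjoint Matching: A Sub-Gaussian Threshold for Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjoint Matching trains a diffusion sampler by regression on its own trajectories. It is justified by the claim that a critical point of the regression loss is the optimal control. Park, Lee and Liu (2025) state this claim in Hilbert spaces for terminal costs with bounded Hessian, assuming a classical solution of the Hamilton–Jacobi–Bellman (HJB) equation. We prove that the optimal control is the only critical point whenever the cost is the sum of a convex function and a function whose gradient is sub-Gaussian under the target. The result holds on every time horizon, allows degenerate noise and path-dependent controls, and assumes neither second derivatives nor an HJB solution. We also show that approximate critical points converge in total variation. The hypothesis is sharp up to iterated logarithms: a smooth nonnegative cost whose Hessian grows more slowly than every iterated logarithm can have a critical point that almost entirely misses the target. The theorem applies to transition path sampling with double-well and Müller–Brown potentials.

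## 1. Introduction

Sampling from a Gibbs measure can be posed as a stochastic optimal control (SOC) problem, in which a reference diffusion is steered to the target at minimal quadratic cost (Föllmer, 1985; Tzen & Raginsky, 2019). Adjoint Matching (AM; Domingo-Enrich et al., 2025) replaces this problem by a regression onto the gradient of the terminal cost $g$, along trajectories of the current control. It underlies Adjoint Sampling (Havens et al., 2025) and its function-space version, the Functional Adjoint Sampler (FAS; Park et al., 2025).

The main result of Park et al., their Proposition "Adjoint Matching in $\mathcal H$", asserts that a critical point of the AM loss is optimal. Their assumptions require a cost of linear growth with bounded Hessian, commuting self-adjoint operators, and a classical HJB solution. Their argument identifies the adjoint process with the gradient of the value function. This shows that the optimal control is critical. The converse requires uniqueness for a coupled forward–backward system, and their separate sufficiency result covers only convex $g$. The energies that motivate function-space sampling are non-convex and have unbounded Hessians.

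We prove the converse under much weaker assumptions and locate the point at which it fails. Our contributions are the following:

- **Uniqueness.** If $g$ is a convex function plus a function with sub-Gaussian gradient under the target, the optimal control is the only critical point (Theorem 3.4). For the operators of FAS, a lower bound on the Hessian and a Gaussian moment of the target suffice.
- **Stability.** Controls with bounded cost moments and vanishing AM gradient converge to the optimum in total variation (Theorem 3.6).
- **Sharpness.** For every nontrivial reference process, uniqueness fails if the sub-Gaussian condition or the Hessian bound is relaxed by any iterated logarithm (Theorem 3.7).

**Notation.** $\mathcal H$ and $\mathcal U$ are real separable Hilbert spaces, $D$ is the Fréchet gradient, and $\dagger$ denotes the adjoint. We write $\mathbb E^\alpha,\mathbb E^\star$ for expectations under $\mathbb P^\alpha,\mathbb P^\star$, and $\log_k$ for the $k$-fold iterate of $r\mapsto\log(e+r)$. The distance $\mathrm{TV}$ takes values in $[0,1]$.

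## 2. Preliminaries

**Reference dynamics.** Let $W$ be a cylindrical Wiener process on $\mathcal U$, defined on its canonical space $(\Omega,\mathbb P)$ with augmented filtration $(\mathcal F_t)$. Let $X$ be the mild solution of
$$
dX_t=\mathcal AX_t\,dt+\sigma_tB\,dW_t,\qquad X_0=x_0. \tag{1}
$$
Here $\mathcal A$ generates a $C_0$-semigroup, $B:\mathcal U\to\mathcal H$ is bounded with $\int_0^T\|e^{t\mathcal A}B\|_{\rm HS}^2dt<\infty$, and $\sigma>0$ is continuous with maximum $\bar\sigma$. In FAS, $B=Q^{1/2}$ with $Q$ of trace class. We set
$$
\mathcal C_t=\sigma_tB^\dagger e^{(T-t)\mathcal A^\dagger},\qquad
\hat X_t=e^{(T-t)\mathcal A}X_t=e^{T\mathcal A}x_0+\int_0^t\mathcal C_s^\dagger\,dW_s .
$$

**Target measure.** Let $\nu_T$ be the law of $X_T$, and let $g\in C^1(\mathcal H)$. The target and its path measure are
$$
d\pi=\mathcal Z^{-1}e^{-g}d\nu_T,\qquad d\mathbb P^\star=\mathcal Z^{-1}e^{-g(X_T)}d\mathbb P .
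$$
We assume throughout that
$$
\mathcal Z<\infty,\qquad \int\big(|g|+\|Dg\|^2\big)\,d\pi<\infty. \tag{2}
$$

**Admissible controls.** A control is a progressive $\mathcal U$-valued process $\alpha$, together with a probability measure $\mathbb P^\alpha\ll\mathbb P$ under which $W^\alpha=W-\int_0^\cdot\alpha_t\,dt$ is a cylindrical Wiener process. Under $\mathbb P^\alpha$, equation (1) acquires the drift $\sigma_tB\alpha_t$. The control is *Markov* if $\alpha_t=\alpha(X_t,t)$. It is *admissible* if
$$
\mathbb E^\alpha\Big[\int_0^T\|\alpha_t\|^2dt+|g(X_T)|+\|Dg(X_T)\|^2\Big]<\infty .
$$
The SOC problem is to minimize
$$
\mathcal J(\alpha)=\mathbb E^\alpha\Big[\tfrac12\int_0^T\|\alpha_t\|^2dt+g(X_T)\Big].
$$
Its solution $\alpha^\star$ is the drift of $\mathbb P^\star$, which is admissible by (2); see Lemma A.2.

**Adjoint Matching.** Put $Y_t^\alpha=\mathbb E^\alpha[Dg(X_T)\mid\mathcal F_t]$. The adjoint backward SDE has the solution $e^{(T-t)\mathcal A^\dagger}Y^\alpha_t$. With the sampling control $\alpha$ frozen, the AM loss is therefore
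$$
\mathcal L(a;\alpha)=\tfrac12\,\mathbb E^\alpha\int_0^T\|a_t+\mathcal C_tY^\alpha_t\|^2dt .
$$
An admissible $\alpha$ is a *critical point* if the first variation in $a$ vanishes at $a=\alpha$, that is,
$$
\alpha_t=-\mathcal C_tY_t^\alpha\qquad dt\otimes\mathbb P^\alpha\text{-a.e.} \tag{3}
$$
We say that $\alpha$ is *critical on $[t_0,T]$* if (3) holds on that interval. For a Markov control, allowing only Markov variations gives the same condition (Lemma A.3).

## 3. Optimality of Critical Points

This section states the results and explains their mechanisms. Complete proofs are in Appendix A.

### 3.1 Uniqueness without an HJB Solution

We measure gradients in the seminorm
$$
|v|_*=\sup_{t\le T}\|B^\dagger e^{t\mathcal A^\dagger}v\|\le C\|v\| .
$$

**Assumption 3.1.** We have $g=c+f$, where $c,f\in C^1(\mathcal H)$, $c$ is convex, and
$$
\int\exp\big(\kappa|Df|_*^2\big)\,d\pi<\infty\quad\text{for some }\kappa>0. \tag{4}
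$$
If $c\ne0$, we also require
$$
\|B^\dagger e^{t\mathcal A^\dagger}v\|\le\|B^\dagger v\|\qquad(t\ge0,\ v\in\mathcal H). \tag{5}
$$

The constant $\kappa$ may be arbitrarily small, and the growth of $c$ is restricted only by (2). Condition (5) holds for all operators considered by Park et al., because there $e^{t\mathcal A}$ is a self-adjoint contraction commuting with $Q$. In that case $|v|_*=\|Q^{1/2}v\|$.

Let $L_t$ be the density of $\mathbb P^\alpha$ with respect to $\mathbb P^\star$ on $\mathcal F_t$. Subtracting the equations (3) for $\alpha$ and $\alpha^\star$ bounds $\alpha_t-\alpha_t^\star$ by a conditional total variation distance weighted by $Dg$. Our first step removes the convex part from this weight.

**Lemma 3.2 (Cancellation of the Convex Part).** *Let Assumption 3.1 hold, and let $\alpha$ be admissible and critical on $[t_0,T]$. With $\zeta=\bar\sigma|Df(X_T)|_*$,*
$$
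\|\alpha_t-\alpha^\star_t\|\le\mathbb E^\star\big[\,|L_T/L_t-1|\,\zeta\mid\mathcal F_t\big]\qquad dt\otimes\mathbb P^\alpha\text{-a.e. on }[t_0,T]. \tag{6}
$$

For bounded $\zeta$, the inequalities of Pinsker and Grönwall would now give $\alpha=\alpha^\star$. For unbounded $\zeta$, the difficulty is that its tails are known only under $\mathbb P^\star$, and a competing critical point could have much heavier tails. The next result rules this out.

**Proposition 3.3 (Entropic Rigidity).** *Let $\mathbb P^\star$ be any probability measure equivalent to $\mathbb P$, with finite relative entropy and drift $\alpha^\star$. Let $\alpha$ be a control of finite expected energy with $D_{\rm KL}(\mathbb P^\alpha|\mathbb P^\star)<\infty$. Suppose that (6) holds for a random variable $\zeta\ge0$ with $\mathbb E^\star e^{\kappa\zeta^2}<\infty$ for some $\kappa>0$. Then $\alpha=\alpha^\star$ a.e. on $[t_0,T]$, and the conditional laws of $\mathbb P^\alpha$ and $\mathbb P^\star$ given $\mathcal F_{t_0}$ agree $\mathbb P^\alpha$-a.s.*

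Together these give our main result.

**Theorem 3.4 (Unique Critical Point).** *Under Assumption 3.1, an admissible control is a critical point of the AM loss if and only if it is the optimal control. In particular, every critical point is Markov and generates $X_T\sim\pi$.*

**Corollary 3.5 (Pointwise Criteria).** *Suppose that $\int e^{\kappa\|x\|^2}d\pi<\infty$ for some $\kappa>0$, as is the case when $g(x)\ge-C(1+\|x\|)$. Then Assumption 3.1 holds if either*

1. *$\|Dg(x)\|\le C(1+\|x\|)$, or*
2. *$g+\lambda\|\cdot\|^2$ is convex for some $\lambda$, and (5) holds.*

The first case already contains the setting of Park et al. It dispenses with their assumptions on the Hessian, the HJB equation, self-adjointness and commutation. The second case allows superquadratic and even exponential growth.

Proposition 3.3 makes no reference to $g$, so it also applies to nonlinear base drifts and running costs. There the regression target is a path functional $\xi_t$, and criticality reads $\alpha_t=-\mathbb E^\alpha[\xi_t|\mathcal F_t]$. If $\alpha^\star$ solves this equation and $\zeta=\sup_t\|\xi_t\|$ is sub-Gaussian under $\mathbb P^\star$, then every solution satisfies (6). Hence $\alpha^\star$ is the only solution of finite energy and cost.

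### 3.2 Approximate Critical Points

The gradient of the AM loss at $\alpha$ is the process $\alpha_t+\mathcal C_tY^\alpha_t$. Training can only make it small, and this is enough.

**Theorem 3.6 (Stability).** *Let Assumption 3.1 hold. Let $\alpha^n$ be admissible controls with*
$$
\sup_n\mathbb E^{\alpha^n}\big[|g(X_T)|+\|Dg(X_T)\|^2\big]<\infty,\qquad
\mathbb E^{\alpha^n}\!\int_0^T\|\alpha^n_t+\mathcal C_tY_t^{\alpha^n}\|^2dt\to0 .
$$
*Then $\mathrm{TV}(\mathbb P^{\alpha^n},\mathbb P^\star)\to0$.*

### 3.3 Spurious Critical Points

One might expect smoothness and polynomial growth of $g$ to be enough for Theorem 3.4. They are not.

**Theorem 3.7 (Sharpness).** *Consider any dynamics (1) for which $\nu_T$ is not a point mass, and let $\varepsilon>0$. There is a smooth cost $g\ge0$, depending on one coordinate and satisfying (2), with the following properties.*

1. *For every $k\ge1$ and $\kappa>0$,*
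$$
\|D^2g(x)\|\le C_k\log_k\|x\|,\qquad
\int\exp\Big(\frac{\kappa\|Dg\|^2}{\log_k\|Dg\|}\Big)d\pi<\infty .
$$
2. *Some critical point $\alpha$ satisfies $\mathrm{TV}(\mathbb P^\alpha\circ X_T^{-1},\pi)\ge1-\varepsilon$.*

*For a suitable bounded, self-adjoint, strictly dissipative $\mathcal A$ and a rank-one $B$, this critical point is Markov.*

The spurious control heads for a distant local minimum of $g$. It switches to the optimal feedback once so little time remains that going there has become optimal. The switch creates an exponentially small error in (3). A rare excursion to a much more distant minimum cancels this error exactly, and its own error is cancelled in the same way. The successive distances grow like a tower of exponentials, while the curvature needed grows only geometrically.

## 4. Related Works

**Adjoint Matching.** Domingo-Enrich et al. (2025) argued for uniqueness of the critical point in $\mathbb R^d$, and Beyler & Bach (2026) extend the argument to time-weighted control costs. The closest result to ours is Theorem 2 of Domingo-Enrich & Han (2026). It allows nonlinear dependence on the control, which we do not consider. However, it concerns Markov controls in $\mathbb R^d$ and assumes polynomial growth, a classical cost-to-go, and uniqueness for the HJB equation. Sun (2026) treats mean-field problems, with sufficiency under convexity. Havens et al. (2025), Blessing et al. (2026) and Li et al. (2026) study related objectives that resample intermediate states from a bridge or noising kernel. Our results concern the on-policy loss.

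**Forward–backward SDEs.** Equation (3) is a coupled forward–backward system in weak form. Classical uniqueness results on arbitrary horizons use monotonicity (Peng & Wu, 1999) or finite-dimensional nondegenerate noise (Delarue, 2002; Ma et al., 2008). Nam & Xu (2021) treat measurable coefficients. Lassalle & Cruzeiro (2015) study stochastic Euler–Lagrange equations with constrained endpoints, whose solutions need not be minimizers. We know of no earlier result that combines infinite dimensions, an arbitrary horizon and non-convex costs with superlinear gradient.

**Entropy and convexity methods.** Combining Girsanov's theorem with Pinsker's inequality is a known route to uniqueness for McKean–Vlasov equations (Lacker, 2018). Our inequality (12) is a weighted Pinsker bound in the spirit of Bolley & Villani (2005). Lemma 3.2 uses the contractivity of the Föllmer flow of a log-concave measure, an idea we take from Mikulincer & Shenfeld (2024). Brigati & Pedrotti (2024) and Chaintron et al. (2025) obtain semiconvexity estimates for value functions of Lipschitz perturbations of convex costs. We need no such estimate for the value function of $g$.

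## 5. Transition Path Sampling

FAS writes a transition path as $\bar x+x$. Here $\bar x:[0,1]\to\mathbb R^d$ is a fixed continuous path joining two metastable states, and $x$ vanishes at the endpoints. Take $\mathcal U=L^2([0,1];\mathbb R^d)$, the Dirichlet Laplacian $\mathcal A=\Delta$, $B=(-\Delta)^{-s/2}$ with $s>1/2$, and $x_0=0$.

We use the state space $\mathcal H=B\,\mathcal U$, normed so that $B$ is an isometry. This choice does not alter the regression target $\mathcal C_tDg$, which consists of directional derivatives. Let $\sigma$ be Lipschitz, and let $\nu_\infty$ be the invariant Gaussian law for the noise level $\sigma_T$. Consider
$$
U(x)=\int V\big(\bar x(u)+x(u)\big)\,\mu(du)+S(x),\qquad g=U+\log\frac{d\nu_T}{d\nu_\infty},
$$
where $\mu$ is a finite measure on $[0,1]$ and $S\ge0$ is a continuous quadratic polynomial on $\mathcal H$. This includes the Feynman–Kac energy of Park et al. on any grid, with $S$ the spring term.

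**Proposition 5.1 (Path Energies).** *Let $V\in C^2(\mathbb R^d)$. Suppose that $V$ and $\nabla^2V$ are bounded below, and that $|\nabla V(y)|\le C(1+|y|)^p(1+|V(y)|)$ for some $p\ge0$. Then (2) and Assumption 3.1 hold. Thus the AM loss has exactly one critical point, and it samples $d\pi\propto e^{-U}d\nu_\infty$.*

The double well $(|y|^2-1)^2$ satisfies these conditions. So does the Müller–Brown potential, which is the sum of three Gaussian wells and the exponential of a convex quadratic. Both have unbounded Hessian.

## 6. Conclusion

Critical points of Adjoint Matching are optimal when the non-convex part of the cost has a sub-Gaussian gradient under the target, and this can fail just beyond that class. Our results concern the population loss over all controls or all Markov controls. They do not cover restricted parametrizations, the bridge-resampled loss, or singular force fields. When $\mathcal A$ and $Q$ commute, our counterexample uses a path-dependent control. Whether a Markov counterexample exists in that case remains open.

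## A. Proofs and Derivations

### A.1 Preliminary

We use two standard facts (Föllmer, 1985; Lehec, 2013). They follow from Girsanov's theorem and martingale representation, both of which hold for cylindrical noise (Da Prato & Zabczyk, 2014).

**(F1)** If $D_{\rm KL}(\mathbb Q|\mathbb P)<\infty$, then $\mathbb Q=\mathbb P^\alpha$ for an a.e. unique drift $\alpha$, and $D_{\rm KL}(\mathbb Q|\mathbb P)=\frac12\mathbb E^\alpha\int_0^T\|\alpha_t\|^2dt$. The density on $\mathcal F_t$ equals $\exp(\int_0^t\langle\alpha,dW\rangle-\frac12\int_0^t\|\alpha\|^2ds)$, $\mathbb Q$-a.s.

**(F2)** Let $W'$ be a cylindrical Wiener process and $a$ a progressive process on any filtered probability space. The law of $W'+\int_0^\cdot a_t\,dt$ has relative entropy at most $\frac12\mathbb E\int_0^T\|a_t\|^2dt$ with respect to $\mathbb P$.

**Lemma A.1 (Linear Form of Criticality).** *Let $\mathbb Q$ have finite relative entropy with respect to $\mathbb P$, and let $|g(X_T)|+\|Dg(X_T)\|^2$ be $\mathbb Q$-integrable. Its drift is admissible. It is critical on $[t_0,T]$ if and only if*
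$$
\mathbb E_{\mathbb Q}\Big[\chi\Big(\langle u,W_t-W_s\rangle+\int_s^t\langle u,\mathcal C_rDg(X_T)\rangle\,dr\Big)\Big]=0 \tag{7}
$$
*for all $t_0\le s<t\le T$, all $u\in\mathcal U$ and all bounded $\mathcal F_s$-measurable $\chi$.*

*Proof.* By (F1), $\mathbb Q=\mathbb P^\alpha$ with $\alpha$ admissible. The left side of (7) equals $\mathbb E^\alpha[\chi\int_s^t\langle u,\alpha_r+\mathcal C_rY_r^\alpha\rangle dr]$. The processes $\chi u\mathbf 1_{(s,t]}$ span a dense subspace of the square-integrable progressive processes on $[t_0,T]$. ∎

**Lemma A.2 (The Optimal Control).** *The drift $\alpha^\star$ of $\mathbb P^\star$ is admissible, critical and Markov. Every admissible $\alpha$ satisfies*
$$
\mathcal J(\alpha)-\mathcal J(\alpha^\star)=D_{\rm KL}(\mathbb P^\alpha|\mathbb P^\star)<\infty .
$$

*Proof.* By (2), $\mathbb P^\star$ satisfies the hypotheses of Lemma A.1. By (F1) and (F2), $\mathcal J(\alpha)=D_{\rm KL}(\mathbb P^\alpha|\mathbb P^\star)-\log\mathcal Z$, which gives the identity.

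To check (7), let $\|u\|=1$, $\xi=\langle u,W_t-W_s\rangle$ and $v=(t-s)^{-1}\int_s^t\mathcal C_r^\dagger u\,dr$. Under $\mathbb P$, the variable $\xi$ is independent of $\mathcal F_s\vee\sigma(X_T-\xi v)$. Gaussian integration by parts in $\xi$ gives
$$
\mathbb E[\chi\xi e^{-g(X_T)}]=-(t-s)\,\mathbb E[\chi\langle v,Dg(X_T)\rangle e^{-g(X_T)}].
$$
Both integrands are integrable by (2) and (F1). This is (7).

Finally, Bayes' formula and the Markov property of $X$ under $\mathbb P$ show that $Y_t^\star:=Y^{\alpha^\star}_t$ is a function of $X_t$. ∎

**Lemma A.3 (Markov Variations).** *If $\alpha$ is admissible and Markov, then $Y^\alpha_t=\mathbb E^\alpha[Dg(X_T)|X_t]$. Hence stationarity under Markov variations is equivalent to (3).*

*Proof.* Let $\varrho$ be the density process of $\mathbb P^\alpha$ with respect to $\mathbb P$. Put
$$
m=\exp\Big(\int_t^T\langle\alpha,dW\rangle-\tfrac12\int_t^T\|\alpha\|^2ds\Big)
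$$
where the second integral is finite, and $m=0$ elsewhere. By (F1), $\varrho_T\le\varrho_tm$ holds $\mathbb P$-a.s. Since $\mathbb E[m|\mathcal F_t]\le1$, taking expectations forces equality. Thus $Y_t^\alpha=\mathbb E[m\,Dg(X_T)|\mathcal F_t]$ on $\{\varrho_t>0\}$. Both $m$ and $X_T$ depend only on $X_t$ and the increments of $W$ after $t$, so this is a function of $X_t$. ∎

### A.2 Proof of Lemma 3.2

Write $\beta=\alpha-\alpha^\star$ and $\ell=L_T/L_t$, noting that $L_t>0$ holds $\mathbb P^\alpha$-a.s. If $c=0$, then (3) and Bayes' formula give $\beta_t=-\mathbb E^\star[(\ell-1)\mathcal C_tDf(X_T)|\mathcal F_t]$, which implies (6). We may therefore assume (5).

Call a convex function $h$ *regular* if it is a smooth function of finitely many coordinates whose derivatives of every positive order are bounded.

**Step 1: subtracting a regular function.** We claim that, for every regular $h$,
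$$
\|\beta_t\|\le\bar\sigma\,\mathbb E^\star\big[|\ell-1|\;|(Dg-Dh)(X_T)|_*\mid\mathcal F_t\big]. \tag{8}
$$
Let $\Sigma_t=\mathcal C_t^\dagger\mathcal C_t$ and
$$
\mathcal V(t,x)=-\log\mathbb E\exp\big(-h(x+X_T-\hat X_t)\big).
$$
The expectation is a finite-dimensional Gaussian convolution. The spatial derivatives of $\mathcal V$ of positive order are bounded, and
$$
\partial_t\mathcal V+\tfrac12\mathrm{Tr}(\Sigma_tD^2\mathcal V)=\tfrac12\langle\Sigma_tD\mathcal V,D\mathcal V\rangle,\qquad\mathcal V(T,\cdot)=h .
$$
Moreover $D^2\mathcal V\ge0$, because marginals of log-concave functions are log-concave (Prékopa, 1973).

Set $G_t=D^2\mathcal V(t,\hat X_t)\Sigma_t$ and $e_t=Y_t^\alpha-D\mathcal V(t,\hat X_t)$. On $[t_0,T]$, criticality gives $d\hat X_t=-\Sigma_tY_t^\alpha dt+\mathcal C_t^\dagger dW_t^\alpha$. Differentiating the equation for $\mathcal V$ and applying Itô's formula, we get
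$$
de_t=G_te_t\,dt+dM_t,\qquad e_T=(Dg-Dh)(X_T),
$$
where $M$ is a square-integrable $\mathbb P^\alpha$-martingale.

Let $\partial_sR_{t,s}=-R_{t,s}G_s$ with $R_{t,t}=I$. Since $G$ is bounded, $s\mapsto R_{t,s}e_s$ is a martingale. Hence $e_t=\mathbb E^\alpha[p_t|\mathcal F_t]$, where $p_t=R_{t,T}e_T$ solves $\dot p_t=G_tp_t$. The path functional $p_t$ does not depend on the control, so the same representation holds for $\alpha^\star$. Subtracting the two gives
$$
\beta_t=-\mathbb E^\star[(\ell-1)\,\mathcal C_tp_t\mid\mathcal F_t]. \tag{9}
$$

Consider the continuous function
$$
n(t)=\|B^\dagger e^{(T-t)\mathcal A^\dagger}p_t\|^2=\sigma_t^{-2}\langle\Sigma_tp_t,p_t\rangle .
$$
For $s>t$, condition (5) gives $n(s)\ge\sigma_t^{-2}\langle\Sigma_tp_s,p_s\rangle$. The lower right derivative of $n$ is therefore at least
$$
2\sigma_t^{-2}\big\langle\Sigma_tp_t,\,D^2\mathcal V(t,\hat X_t)\,\Sigma_tp_t\big\rangle\ge0 .
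$$
So $n$ is nondecreasing, and $\|\mathcal C_tp_t\|\le\bar\sigma|e_T|_*$. With (9), this proves (8).

**Step 2: approximating $c$.** Let $\eta=\pi+\mathbb P^\alpha\circ X_T^{-1}$. By (4), Lemma A.2 and the entropy inequality, $|Df|_*\in L^2(\eta)$. Hence $|Dc|_*\in L^1(\eta)$.

For large $r$, take a dense sequence $(x_i)$ in $E_r=\{|Dc|_*\le r\}$. Let $a_i$ be the affine tangent function of $c$ at $x_i$, and put
$$
h_n=\frac1n\log\sum_{i\le n}e^{na_i}.
$$
Each $h_n$ is regular. Its gradient is a convex combination of the $Dc(x_i)$, so $|Dh_n|_*\le r$. Also $\max_{i\le n}a_i\le h_n\le c+n^{-1}\log n$, so $h_n\to c$ pointwise on $E_r$.

For $x\in E_r$, convexity gives, uniformly in $w\in\mathcal H$,
$$
\langle Dh_n(x),w\rangle\le h_n(x+w)-h_n(x)\le c(x+w)-c(x)+o(1).
$$
Take the supremum over $\|w\|=\delta$ after subtracting $\langle Dc(x),w\rangle$. Letting $n\to\infty$ and then $\delta\to0$, Fréchet differentiability yields $Dh_n(x)\to Dc(x)$. Therefore
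$$
\limsup_n\int|Dc-Dh_n|_*\,d\eta\le2\int_{E_r^c}|Dc|_*\,d\eta,
$$
and the right side tends to $0$ as $r\to\infty$.

A diagonal sequence of regular functions thus has $|Dc-Dh_n|_*\to0$ in $L^1(\eta)$. The conditional expectations of this error given $\mathcal F_t$, under both $\mathbb P^\alpha$ and $\mathbb P^\star$, tend to zero in $\mathbb P^\alpha$-probability. Since $|\ell-1|\le\ell+1$, we can pass to the limit in (8) and obtain (6). ∎

### A.3 Proof of Proposition 3.3

Let $\beta=\alpha-\alpha^\star$. By (F1), $\mathbb P^\alpha$-a.s.,
$$
\log L_t=\int_0^t\langle\beta,dW^\alpha\rangle+\tfrac12\int_0^t\|\beta\|^2ds. \tag{10}
$$
Stopping when the second integral reaches $n$, and using monotonicity of relative entropy in the $\sigma$-field, gives $\frac12\mathbb E^\alpha\int_0^T\|\beta\|^2ds\le D_{\rm KL}(\mathbb P^\alpha|\mathbb P^\star)<\infty$. Define
$$
H_t=\tfrac12\mathbb E^\alpha\Big[\int_t^T\|\beta_s\|^2ds\,\Big|\,\mathcal F_t\Big],\qquad N_t=\log\mathbb E^\star[e^{\kappa\zeta^2}|\mathcal F_t]\ge0 .
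$$
By (10), $H_t=\mathbb E^\star[\ell\log\ell|\mathcal F_t]$ with $\ell=L_T/L_t$. Thus $H_t$ is the conditional relative entropy.

**Step 1: $H+N$ is a $\mathbb P^\alpha$-supermartingale.** Martingale representation under $\mathbb P^\star$ gives $dN=\langle\gamma,dW^{\alpha^\star}\rangle-\frac12\|\gamma\|^2dt$ for some progressive $\gamma$. Hence
$$
dN_t=\langle\gamma_t,dW_t^\alpha\rangle+\big(\langle\gamma_t,\beta_t\rangle-\tfrac12\|\gamma_t\|^2\big)dt. \tag{11}
$$
The process $N_t-\frac12\int_0^t\|\beta\|^2ds$ has drift $-\frac12\|\gamma-\beta\|^2$ and an integrable lower bound, so it is a supermartingale. It differs from $H+N$ by a martingale, which proves the claim.

In particular, $\kappa\mathbb E^\alpha[\zeta^2|\mathcal F_t]\le H_t+N_t$. By Jensen's inequality, $\kappa\mathbb E^\star[\zeta^2|\mathcal F_t]\le N_t$.

**Step 2: a weighted Pinsker bound.** Since $(\sqrt\ell-1)^2\le\ell\log\ell-\ell+1$, we have $\mathbb E^\star[(\sqrt\ell-1)^2|\mathcal F_t]\le\min(2,H_t)$. Factor $|\ell-1|=|\sqrt\ell-1|(\sqrt\ell+1)$ in (6) and apply Cauchy–Schwarz:
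$$
\|\beta_t\|^2\le2\min(2,H_t)\big(\mathbb E^\alpha[\zeta^2|\mathcal F_t]+\mathbb E^\star[\zeta^2|\mathcal F_t]\big).
$$
With $K=4/\kappa$, Step 1 gives
$$
\tfrac12\|\beta_t\|^2\le K\min(1,H_t)\,(H_t+N_t)\qquad\text{a.e. on }[t_0,T]. \tag{12}
$$

**Step 3: an a priori bound.** Suppose that $H_b=0$ for some $b\in(t_0,T]$, which is true for $b=T$. Let $a=\max(t_0,b-\frac1{8K})$. For $t\in[a,b]$, (12) and Step 1 give
$$
H_t\le K\int_t^b\mathbb E^\alpha[H_s+N_s|\mathcal F_t]\,ds\le\tfrac18(H_t+N_t).
$$
Thus $H_t\le N_t$, and (12) improves to
$$
\|\beta_t\|^2\le4KN_t\min(1,H_t)\qquad\text{a.e. on }[a,b]. \tag{13}
$$

**Step 4: exponential moments under $\mathbb P^\alpha$.** On $[a,b]$ let $\theta_t=\frac12e^{-4K(t-a)}\in[\frac14,\frac12]$. By (11), the drift of $e^{\theta_tN_t}$ is $\theta_te^{\theta_tN_t}$ times
$$
-4KN_t+\langle\gamma_t,\beta_t\rangle-\tfrac12(1-\theta_t)\|\gamma_t\|^2\le-4KN_t+\|\beta_t\|^2\le0 .
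$$
Localization and Fatou's lemma give $\mathbb E^\alpha[e^{N_t/4}|\mathcal F_a]\le e^{N_a/2}$.

Put $\Lambda_t=2K\int_t^bN_s\,ds$. Since $2K(b-a)\le\frac14$, Jensen's inequality in time yields
$$
\mathbb E^\alpha[e^{\Lambda_a}|\mathcal F_a]\le e^{N_a/2}<\infty. \tag{14}
$$

**Step 5: iteration.** We claim that $\min(1,H_t)\le\mathbb E^\alpha[\Lambda_t^n/n!\,|\mathcal F_t]$ on $[a,b]$ for every $n\ge0$. This is trivial for $n=0$. If it holds for $n$, then (13) gives
$$
H_t\le\mathbb E^\alpha\Big[\int_t^b2KN_s\frac{\Lambda_s^n}{n!}\,ds\,\Big|\,\mathcal F_t\Big]=\mathbb E^\alpha\Big[\frac{\Lambda_t^{n+1}}{(n+1)!}\,\Big|\,\mathcal F_t\Big].
$$
At $t=a$, these bounds are the terms of a convergent series by (14). Hence $H_a=0$.

The step length $1/(8K)$ is fixed, so finitely many repetitions of Steps 3–5 give $H_{t_0}=0$. This implies both conclusions. ∎

### A.4 Proofs of Theorem 3.4 and Corollary 3.5

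By Lemma A.2, $\alpha^\star$ is the unique optimal control, and it is critical and Markov. If $\alpha$ is any critical point, Lemma 3.2 and Proposition 3.3 with $t_0=0$ give $\alpha=\alpha^\star$ and $\mathbb P^\alpha=\mathbb P^\star$.

For the corollary, take $f=g$ in the first case and $f=-\lambda\|\cdot\|^2$ in the second. In both cases $|Df(x)|_*\le C(1+\|x\|)$, which gives (4). If $g\ge-C(1+\|x\|)$, the Gaussian moment of $\pi$ follows from Fernique's theorem for $\nu_T$. ∎

### A.5 Proof of Theorem 3.6

Write $\mathbb P^n,\mathbb E^n,Y^n$ for the objects associated with $\alpha^n$. The hypotheses bound $\mathbb E^n\int_0^T\|\alpha^n_t\|^2dt$, and hence $D_{\rm KL}(\mathbb P^n|\mathbb P)$. The densities $d\mathbb P^n/d\mathbb P$ are therefore uniformly integrable.

**Step 1: weak limits.** Fix $t<T$, $r>0$ and $v\in\mathcal H$. Let $E_n\in\mathcal F_t$ be events on which $\|Y_t^\star\|\le r$. We claim that
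$$
\mathbb E^n\big[\mathbf 1_{E_n}\langle v,Y^n_t-Y_t^\star\rangle\big]=\mathbb E^n\big[\mathbf 1_{E_n}\langle v,Dg(X_T)-Y_t^\star\rangle\big]\to0. \tag{15}
$$
By the Dunford–Pettis theorem, every subsequence has a further subsequence along which $\mathbf 1_{E_n}d\mathbb P^n/d\mathbb P$ converges weakly in $L^1(\mathbb P)$, to the density of a finite measure $\mathbb Q$. By lower semicontinuity, $\mathbb Q$ has finite entropy and integrates $|g(X_T)|+\|Dg(X_T)\|^2$. By truncation, $\mathbb E^n[\mathbf 1_{E_n}\Phi]\to\int\Phi\,d\mathbb Q$ whenever $\sup_n\mathbb E^n[\mathbf 1_{E_n}\Phi^2]<\infty$.

This applies to the integrand of (7). Since the AM gradients tend to zero, $\mathbb Q$ satisfies (7) on $[t,T]$. If $\mathbb Q\ne0$, then Lemma A.1, Lemma 3.2 and Proposition 3.3 show that its normalization has the same conditional law given $\mathcal F_t$ as $\mathbb P^\star$. Whether or not $\mathbb Q=0$, we get $\int\langle v,Dg(X_T)-Y_t^\star\rangle\,d\mathbb Q=0$. This proves (15).

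**Step 2: convergence of the drifts.** Apply (15) with
$$
E_n=\{\pm\langle v,Y_t^n-Y_t^\star\rangle>0,\ \|Y_t^\star\|\le r\},
$$
and let $r\to\infty$ using uniform integrability. It follows that $\langle v,Y^n_t-Y_t^\star\rangle\to0$ in $\mathbb P^n$-probability.

Let $\Pi_k\uparrow I$ be finite-rank orthogonal projections. Uniform integrability and the second-moment bound give $\sup_n\mathbb E^n\|(I-\Pi_k)Dg(X_T)\|\to0$. Likewise, $(I-\Pi_k)Y_t^\star\to0$ in $\mathbb P^n$-probability, uniformly in $n$. Hence $\|Y^n_t-Y_t^\star\|\to0$ in $\mathbb P^n$-probability for each $t<T$.

The variables $\sup_t\|Y^n_t-Y^\star_t\|$ are tight under $\mathbb P^n$, by Doob's inequality and uniform integrability. Therefore $\int_0^T\|\alpha^n_t-\alpha^\star_t\|^2dt\to0$ in $\mathbb P^n$-probability. By (10), $L_T^n=d\mathbb P^n/d\mathbb P^\star$ tends to $1$ in $\mathbb P^n$-probability. Finally,
$$
\mathrm{TV}(\mathbb P^n,\mathbb P^\star)=\mathbb E^n(1-1/L^n_T)_+\to0 . \qquad ∎
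$$

### A.6 Proof of Theorem 3.7

Choose $v\in\mathcal H$ such that the clock $\tau(t)=\int_0^t\|\mathcal C_sv\|^2ds$ satisfies $\tau(T)=1$. Let $z(x)=\langle v,x-e^{T\mathcal A}x_0\rangle$, so that $z(X_T)$ is standard normal under $\mathbb P$. We construct a cost of the form $g=\varphi\circ z$.

**Step 1: the cost.** For $j\ge0$ put
$$
s_j=100^{-j},\qquad m_{j+1}=e^{m_j},\qquad\rho_j=m_js_j .
$$
We take $m_0$ sufficiently large. In particular, $\rho_j\ge m_j^{3/4}$ and $\rho_{j+1}\ge100m_j$ for all $j$.

Fix $\psi\in C_c^\infty((\frac12,\frac32))$ with $0\le\psi\le1$ and $\psi(r)=\frac32-r$ on $[\frac34,\frac54]$. Define
$$
\varphi(x)=\sum_{j\ge0}m_j\rho_j\,\psi(|x|/\rho_j).
$$
The summands have disjoint supports. The function $\varphi$ is smooth, even and nonnegative, and it vanishes on $[-1,1]$. On $I_j=[\frac34\rho_j,\frac54\rho_j]$ we have $\varphi'=-m_j$ and $\varphi\le\frac34m_j\rho_j$. On the support of the $j$-th summand,
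$$
|\varphi''|\le C\,100^j,\qquad|\varphi'(x)|\le C\,100^j|x|,\qquad |\varphi'(x)|\le Cx^2, \tag{16}
$$
with $C$ depending only on $\psi$. The law of $z$ under $\pi$ is at most twice the standard normal law, so (2) holds.

On the $j$-th support, with $j\ge k+2$, we have $\sqrt{|x|}\ge m_{j-2}$ and hence $\log_k\sqrt{|x|}\ge m_{j-k-2}$. Also $100^{2j}/m_{j-k-2}\to0$. Together with (16), this gives the Hessian bound in part 1.

For the integral in part 1, distinguish two cases. If $\|Dg\|\le\sqrt{|z|}$, then $\|Dg\|^2/\log_k\|Dg\|\le|z|$. Otherwise this ratio is at most $C\|v\|^2100^{2j}z^2/m_{j-k-2}$. It is therefore $o(z^2)$ as $|z|\to\infty$, which proves part 1.

**Step 2: the optimal feedback.** For $0<s\le1$, let $\mu_{s,z}$ be the probability measure proportional to $e^{-\varphi}\mathcal N(z,s)$. Put $b(s,z)=-\int\varphi'\,d\mu_{s,z}$ and $b(0,\cdot)=-\varphi'$. Then $b$ is odd in $z$. We need two estimates:
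$$
\int|x|^p\,d\mu_{s,z}\le C_p(1+|z|)^p\qquad(p\ge1), \tag{17}
$$
$$
|b(s_{j+1},z)-m_j|+\mu_{s_{j+1},z}(I_j^c)\le e^{-\rho_j^2/5}\qquad\text{if }|z-\rho_j|\le\rho_j/20. \tag{18}
$$

For (17), bound the normalizing constant below by integrating over $[-1,1]$. At distance $|z|+1+r$ from $z$, with $r\ge0$, the density of $\mu_{s,z}$ is then at most $\frac12e^{-r^2/2}$.

For (18), let $\Gamma=\mathcal N(z,s_{j+1})$ and $w=m_j\rho_j=\rho_j^2/s_j\ge\rho_j^2$. The distance from $z$ to $I_j^c$ is at least $\rho_j/5$. Hence
$$
\Gamma(I_j^c)\le2e^{-2w},\qquad\int e^{-\varphi}d\Gamma\ge\tfrac12e^{-3w/4},
$$
and so $\mu_{s_{j+1},z}(I_j^c)\le4e^{-5w/4}$. Since $\varphi'+m_j$ vanishes on $I_j$, Cauchy–Schwarz and (16) give
$$
|b(s_{j+1},z)-m_j|\le2e^{3w/4}\,\|\varphi'+m_j\|_{L^2(\Gamma)}\,\Gamma(I_j^c)^{1/2}\le C\rho_j^2e^{-w/4}.
$$
This proves (18) for large $m_0$.

**Step 3: the process.** Let $t_j$ be the first time at which $\tau=1-s_j$. Take a filtration $(\mathcal G_t)$ carrying a cylindrical Wiener process $W'$ and independent uniform variables, one revealed at each $t_j$. Put
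$$
M_t=\int_0^t\langle\mathcal C_sv,dW'_s\rangle,\qquad z_t=M_t+\int_0^ty_s\,d\tau(s),
$$
where $y$ is defined as follows.

The process starts at level $0$ with $y=m_0$. At level $j$, it keeps a constant value $\bar y\in\{\pm m_j\}$ on $[t_j,t_{j+1})$. At time $t_{j+1}$, let $\bar b=b(s_{j+1},z_{t_{j+1}})$. Set $y'=m_{j+1}$ if $\bar b\le\bar y$, and $y'=-m_{j+1}$ otherwise. Then $\bar y$ lies between $\bar b$ and $y'$, and
$$
q=\frac{\bar y-\bar b}{y'-\bar b}\quad\text{satisfies}\quad0\le q\le\min(1,|\bar y-\bar b|).
$$

- With probability $q$, the process moves to level $j+1$ with value $y'$.
- Otherwise, it switches permanently to the feedback $y_t=b(1-\tau(t),z_t)$.

By the choice of $q$, the jump of $y$ has conditional mean zero.

After the switch, $z$ is the Doob transform of Brownian motion by $e^{-\varphi}$, run with the clock $\tau$. It is a strong solution, because $b$ is smooth for $s>0$. The conditional law of $z_T$ is then $\mu_{1-\tau(t),z_t}$, so that
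$$
y_t=-\mathbb E[\varphi'(z_T)\mid\mathcal G_t] \tag{19}
$$
from the switching time onwards.

**Step 4: moments.** Let $E_j$ be the event that level $j$ is reached. On $E_j$, the drift accumulated before $t_j$ is at most $m_{j-1}\le\rho_j/100$ in absolute value, and is zero if $j=0$. The drift accumulated on $[t_j,t_{j+1}]$ is $\pm0.99\rho_j$, with the sign of $\bar y$.

Thus $|M_{t_{j+1}}|\le\rho_j/50$ implies $|z_{t_{j+1}}\mp\rho_j|\le\rho_j/20$. By (18) and symmetry,
$$
\Pr(E_{j+1})\le2e^{-\rho_j^2/5000}+e^{-\rho_j^2/5}. \tag{20}
$$
Since $\rho_j^2\ge m_j^{3/2}$ and $m_{j+1}=e^{m_j}$, we get $\sum_jm_j^p\Pr(E_j)<\infty$ for every $p$. So the last level $J$ is finite, and $m_J$ has all moments.

At the switching time, $|z|\le\sup_t|M_t|+m_J$. By (16) and (17), the variables $z_T$, $\varphi(z_T)$ and $\varphi'(z_T)$ have all moments.

**Step 5: criticality.** Before the switch, $y$ is constant apart from mean-zero jumps, and afterwards it satisfies (19). Hence $d_t=y_t+\mathbb E[\varphi'(z_T)|\mathcal G_t]$ is a martingale on each $[0,t_j]$. At time $t_j$ it vanishes outside $E_j$, so
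$$
\mathbb E|d_{t_j}|\le\mathbb E\big[(m_j+|\varphi'(z_T)|)\mathbf 1_{E_j}\big]\to0 .
$$
It follows that $d_t=0$ for $t<\sup_jt_j$. At all later times the switch has already occurred. Thus (19) holds on all of $[0,T]$.

Set $a_t=y_t\mathcal C_tv$ and $W=W'+\int_0^\cdot a_t\,dt$, and define $X$ by (1). Then $z(X_T)=z_T$, and (19) reads
$$
a_t=-\mathcal C_t\,\mathbb E[Dg(X_T)|\mathcal G_t].
$$
The law $\mathbb Q$ of $W$ has finite entropy by (F2). It satisfies (7), because $W$ is adapted to $(\mathcal G_t)$. By Lemma A.1, its drift $\alpha$ is an admissible critical point. This drift is a functional of $W$ alone and uses no auxiliary randomness.

By (18) and Step 4 with $j=0$, $\Pr(z_T\in I_0)\to1$ as $m_0\to\infty$. On the other hand, $\pi(z\in I_0)\le2\,\mathcal N(0,1)(I_0)\to0$. This proves part 2.

**Step 6: a Markov example.** Take $\mathcal H=L^2(1,2)$, $(\mathcal Ax)(\lambda)=-\lambda x(\lambda)$, $\mathcal U=\mathbb R$, $Bu\equiv u$, $\sigma=1$ and $x_0=0$. For $h\in\mathcal H$,
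$$
\langle h,X_t\rangle=\int_0^t\Big(\int_1^2h(\lambda)e^{-\lambda(t-s)}d\lambda\Big)dW_s .
$$
These integrands are dense in $L^2(0,t)$. Indeed, a function orthogonal to all of them has an entire Laplace transform that vanishes on an interval, and so is zero. Thus $X_t$ generates $\mathcal F_t$ up to null sets, and $\alpha_t=-\mathcal C_t\mathbb E^\alpha[Dg(X_T)|X_t]$ is Markov. ∎

### A.7 Proof of Proposition 5.1

Let $\lambda_k\asymp k^2$ be the eigenvalues of $-\Delta$, with multiplicity. The sine eigenfunctions are uniformly bounded and $\sum_k\lambda_k^{-s}<\infty$, so $\mathcal H$ embeds continuously in $C([0,1];\mathbb R^d)$. Moreover,
$$
\int_0^T\|e^{t\mathcal A}B\|^2_{\rm HS}\,dt\le\sum_k(2\lambda_k)^{-1}<\infty .
$$
Condition (5) holds because $B^\dagger$ is an isometry and $e^{t\mathcal A}$ is a contraction.

In the orthonormal eigenbasis of $\mathcal H$, the measures $\nu_\infty$ and $\nu_T$ have independent centered coordinates. Their variances are
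$$
q_k^\infty=\frac{\sigma_T^2}{2\lambda_k},\qquad q_k=\int_0^T\sigma_t^2e^{-2\lambda_k(T-t)}dt=q^\infty_k+O(\lambda_k^{-2}),
$$
where the error estimate uses the Lipschitz continuity of $\sigma$. Hence $\sum_k|\log(q_k/q_k^\infty)|<\infty$ and $\sup_k|1/q_k-1/q_k^\infty|<\infty$. By Kakutani's theorem the measures are equivalent, and $\log(d\nu_T/d\nu_\infty)$ is a constant plus a continuous quadratic form on $\mathcal H$.

By the embedding, $U$ is $C^2$ on $\mathcal H$ with Hessian bounded below. So $g+\lambda\|\cdot\|^2$ is convex for large $\lambda$. Since $U$ is bounded below, the measure $d\pi\propto e^{-U}d\nu_\infty$ has a Gaussian moment by Fernique's theorem. The assumptions on $V$ also give
$$
|g(x)|+\|Dg(x)\|^2\le C(1+\|x\|)^{2p+2}\big(1+|U(x)|\big)^2 .
$$
As $(1+|U|)^2e^{-U}$ is bounded, (2) follows. The second case of Corollary 3.5 now applies. ∎
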